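# Limit cycles and parameter drift in the identification of three or more sigmoidal nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

On-line back propagation for a sum of $n$ sigmoids with unknown weights is examined. For two nodes, it is known to identify the weights almost globally when the input switches between two levels. We ask whether a switching sequence, with noise-free data, can make the estimator lose weights that it has almost learned. For two nodes it cannot, and we characterize all inputs that give convergence. For three or more nodes it can, whatever the distinct positive weights. Periodic, persistently exciting inputs produce any number of stable limit cycles arbitrarily near the true weights. They can also send arbitrarily accurate estimates to infinity.

## 1 Introduction

When a model is linear in its parameters and the data are exact, no input can increase the parameter error of the gradient estimator. Parameter drift is attributed to disturbances, and persistent excitation is a standard remedy [2]. For nonlinear parametrizations, global guarantees have been obtained under monotonicity or convexity hypotheses, or by changing the adaptive law [3, 4, 5]. Kojić and Annaswamy [1] treated the unmodified gradient law for a sum of two sigmoids. They obtained almost global convergence under switching between two input levels, and pointed out that symmetry excludes a quadratic Lyapunov function. This raises the question of whether anything takes the place of that function, or whether correct data, suitably ordered, can undo what has been learned. The order of the data is known to matter in other settings. Reordering can degrade the training of deep networks in experiments [6], and cycling has been observed numerically on data that admit no exact fit [7]. In our question the model is exact, the data determine the weights, and the initial error is as small as we please.

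We show that the answer changes between two nodes and three. The estimates that fit $n-1$ input levels exactly form a curve through the true weights. If the levels move slowly around a loop, the estimate follows the curve and may return to a different point of it. This mechanism is known in robotics, where it explains why pseudoinverse control of a redundant manipulator is not repeatable [8, 9]. We also borrow from [10] the idea of generating such return maps from curvature. The work here lies in showing that, for sigmoids, the curvature has one sign all the way from the true weights to infinity, that the return maps can have many attracting points, and that both effects survive under a fixed periodic switching sequence.

## 2 Main result

We use the $n$-node form of the network in [1]:

$$y=\sum_{i=1}^n g(\theta_i,u(t)),\qquad g(\xi,u)=\frac{1-e^{-u\xi}}{1+e^{-u\xi}}. \tag{1}$$

Two assumptions are in force throughout.

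(A1) $u$ is measurable, with values in $U=[u_-,u_+]$, where $0<u_-<u_+$.

(A2) $0<\theta_1<\dots<\theta_n$.

With $x\in\mathbb R^n$ denoting the estimate of $\theta$, back propagation reads

$$\dot x=-\tilde y(x,u)K(x,u),\qquad \tilde y(x,u)=\sum_{i=1}^n\big[g(x_i,u)-g(\theta_i,u)\big]. \tag{2}$$

Here $K=\nabla_x\tilde y$ has entries $k(x_i,u)$, where $k(\xi,u)=2ue^{-u\xi}/(1+e^{-u\xi})^2$. Solutions exist for all time, since the right side is bounded. Let $L$ be the set of permutations of $\theta$. The letters $c,C$ denote positive constants that may change from line to line.

We need three elementary properties of $g$.

(P1) $g$ is odd in $\xi$, $|g|<1$, and $k$ is positive and even in $\xi$.

(P2) If $|\xi|<\xi'$, then $\partial_u\ln[k(\xi',u)/k(\xi,u)]=\xi g(\xi,u)-\xi'g(\xi',u)<0$.

(P3) For each $c>0$, $g$ is holomorphic and bounded on a complex neighborhood of fixed radius of $[c,\infty)\times U$.

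We also use two classical results.

(Z) A sum $\sum_lP_l(\lambda)e^{\alpha_l\lambda}$, with distinct real $\alpha_l$ and nonzero real polynomials $P_l$, has at most $\sum_l(1+\deg P_l)-1$ real zeros, counted with multiplicity [11, Part V, Problem 75]. In particular, a square matrix $[e^{-\theta_iw_j}]$ with distinct $\theta_i$ and distinct $w_j$ is invertible.

(EH) A holomorphic map of a bounded domain of $\mathbb C^n$ into a compact subset of that domain has a unique fixed point, which is exponentially stable and attracts the domain [12].

**Definition 2.1** A *periodic switching sequence* is an input of integer period that is constant on each interval $[l,l+1)$, $l=0,1,\dots$. It is *rich* if it takes at least $4^n$ different values.

Richness excludes the possibility that a failure is due to uninformative data.

**Lemma 2.1** *Under a rich periodic switching sequence, the constant solutions of (2) are exactly the points of $L$. The regressor $K(\theta,u(t))$ is persistently exciting, and $\theta$ is locally exponentially stable.*

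*Proof:* After denominators are cleared, $\tilde y(x,\cdot)$ is a combination of at most $4^n$ exponentials. If it vanishes at all the levels, it vanishes identically by (Z). Letting $u\to\infty$ shows that all $x_i>0$. We can then cancel the most slowly decaying terms of $\sum(1+e^{ux_i})^{-1}=\sum(1+e^{u\theta_i})^{-1}$ one at a time, which gives $x\in L$.

Similarly, for $\zeta\ne0$ the function $\zeta\cdot K(\theta,u)$ has fewer than $3^n$ positive zeros. So the regressors of one period span $\mathbb R^n$. The linearized period map is a product of matrices $\exp(-KK^T)$. Each factor fixes the vectors orthogonal to its $K$ and shortens all others. The product therefore has norm less than one. ∎

We next describe the geometry. As in [1], let $M(u)=\{x:\tilde y(x,u)=0\}$. For a list of levels $\mathbf u=(u_1,\dots,u_{n-1})$, let $J$ be the square matrix with entries $J_{ji}=k(x_i,u_j)$, $i,j<n$. Where $J$ is invertible, $M(u_1)\cap\dots\cap M(u_{n-1})$ is a curve. We write its branch through $\theta$ as $X(s,\mathbf u)$, with

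$$X_n=\theta_n+s,\qquad X(0,\mathbf u)=\theta.$$

A prime denotes $\partial/\partial s$, and $\partial_j=\partial/\partial u_j$. Let $Q_j$ be the $j$th column of $J^{-1}$, extended by a final entry $0$. Then

$$Q_j\cdot K(x,u_l)=\delta_{jl},\qquad \partial_jX=-\partial_u\tilde y(X,u_j)\,Q_j. \tag{3}$$

Define

$$A_j=-\frac{X'\cdot\partial_jX}{|X'|^2},\qquad D_j=\partial_j+A_j\partial_s,\qquad v_j=D_jX.$$

Thus $v_j$ is the component of $\partial_jX$ orthogonal to $X'$. Given a piecewise linear path $\gamma:[0,1]\to U^{n-1}$, the *transport* of $s$ is the solution of

$$d\sigma=\sum_jA_j(\sigma,\gamma)\,d\gamma_j,\qquad \sigma(0)=s. \tag{4}$$

The transported point $X(\sigma,\gamma)$ moves orthogonally to $X'$. For a loop $\gamma$, the *return map* is $h_\gamma(s)=\sigma(1)$. It fixes $0$.

The *curvature* $F$ is defined, for $n\ge3$, by $[D_1,D_2]=F\partial_s$. By the formula for a commutator of flows, a square of area $t$ in the $(u_1,u_2)$ plane has return map $s+tF+O(t^{3/2})$. Since $X'\cdot v_j=0$ and $D_jX'=v_j'-A_j'X'$,

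$$|X'|^2F=X'\cdot(D_1v_2-D_2v_1)=v_1\cdot v_2'-v_1'\cdot v_2. \tag{5}$$

The $v_j$ vanish at $s=0$, so $F=f_2(\mathbf u)s^2+f_3(\mathbf u)s^3+O(s^4)$.

Lemma 2.2 evaluates the curvature at high input levels. Lemma 2.3 uses it to construct return maps in an arbitrary input range. Lemma 2.4 shows that switching sequences realize these maps.

**Lemma 2.2** *Let $n\ge3$ and $u_j=T+w_j$, where $\mathbf w$ ranges over a compact set of vectors with $0=w_1<w_2<\dots<w_{n-1}$. The following hold for large $T$, uniformly in $\mathbf w$.*

*(a) $X$ exists for all $s\ge0$, with $X_i\ge\theta_1/2$ and $\|J^{-1}\|\le Ce^{CT}$.*

*(b) $F\neq0$ for all $s>0$.*

*(c) $f_2\ne0$. As $T\to\infty$, $f_3/(Tf_2)\to-4/3$ and $|X'(0,\mathbf u)|\to1$.*

*(d) $|Q_1\cdot\partial_2X|\ge e^{-CT}$ for all $s\ge1$.*

*Proof:* Constants are independent of $T,s,\mathbf w$. We write $\varepsilon=e^{-cT}$ and absorb powers of $T$ by decreasing $c$. Put $\eta=e^{-(\theta_n-\theta_{n-1})T}$, $\lambda_i=\theta_i$ for $i<n$, and $\lambda_n=\lambda=\theta_n+s$. Define

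$$\kappa_i(w)=\frac{e^{\lambda_iT}k(X_i,T+w)}{2(T+w)}=e^{-\lambda_iw}\,\frac{e^{-(X_i-\lambda_i)(T+w)}}{(1+e^{-X_i(T+w)})^2}.$$

Let $G_{ji}=\kappa_i(w_j)$ and $G^0_{ji}=e^{-\theta_iw_j}$ for $i,j<n$. The matrix $G^0$ is invertible by (Z). The equations $K(X,u_j)\cdot X'=0$ become

$$X_i'=-e^{-(\lambda-\theta_i)T}p_i\quad(i<n),\qquad p=G^{-1}\big(\kappa_n(w_j)\big)_j. \tag{6}$$

Consider (6) for complex $s$ within $2/T$ of $[0,\infty)$. As long as $|X_i-\theta_i|\le T^{-2}$ for $i<n$, we have $G=G^0+O(1/T)$ and $p=O(1)$. Integration then gives $X_i-\theta_i=O(\eta)$. Hence the solution exists on this whole domain, and $G=G^0+O(\varepsilon)$. Since $J_{ji}=2u_je^{-\theta_iT}G_{ji}$, (a) follows.

By (6) and Cauchy's estimates, within $1/T$ of $[0,\infty)$ the quantities $X_i'$, $X_i''$, $G'$ and $(\partial_w\kappa_i(w_j))'$, for $i<n$, are all $O(\varepsilon|e^{-sT}|)$.

Next we compute $v_j$. We have

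$$K(X,T+w)\cdot X'=2(T+w)e^{-\lambda T}\Big[\kappa_n(w)-\sum_{i<n}p_i\kappa_i(w)\Big].$$

The bracket vanishes at $w_j$. Let $m_j(s)$ be its $w$-derivative there. The left side is the $s$-derivative of $\tilde y(X,T+w)$, so

$$\partial_u\tilde y(X,u_j)=2u_je^{-\theta_nT}I_j,\qquad I_j(s)=\int_0^se^{-tT}m_j(t)\,dt.$$

Let $b_j$ have entries $e^{-(\theta_{n-1}-\theta_i)T}(G^{-1})_{ij}$ for $i<n$, and last entry $0$. Let $\bar b_j$ be its component orthogonal to $X'$. By (3),

$$Q_j=\frac{e^{\theta_{n-1}T}}{2u_j}b_j,\qquad \partial_jX=-\eta I_jb_j,\qquad v_j=-\eta I_j\bar b_j. \tag{7}$$

Up to $O(\varepsilon)$, both $b_j$ and $\bar b_j$ equal the $(n-1)$st unit vector times $((G^0)^{-1})_{n-1,j}$. This number is nonzero, by (Z) applied to a cofactor. Also $\bar b_j'=O(\varepsilon|e^{-sT}|)$. Thus (5) gives

$$\eta^{-2}|X'|^2F=(\bar b_1\cdot\bar b_2)(I_1I_2'-I_1'I_2)+O\big(\varepsilon|e^{-sT}I_1I_2|\big), \tag{8}$$

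where $\bar b_1\cdot\bar b_2$ tends to a nonzero constant.

It remains to understand $m_1$ and $m_2$. Substituting for $p$ gives

$$m_j=\partial_w\kappa_n(w_j)+\sum_l\beta_{jl}\kappa_n(w_l),$$

with $\beta_{jl}=\beta^0_{jl}+O(\varepsilon)$, $\beta_{jl}'=O(\varepsilon|e^{-sT}|)$, and $\beta^0_{jl}$ independent of $s$ and $T$. Set

$$m_j^0=-\lambda e^{-\lambda w_j}+\sum_l\beta^0_{jl}e^{-\lambda w_l}.$$

Because $w_1=0$ and the other $w_l$ are positive,

$$m_j-m_j^0=O(\varepsilon),\qquad (m_j-m_j^0)'=O(\varepsilon|e^{-cs}|). \tag{9}$$

Now $m_j^0$ is the derivative at $w_j$ of the error made when $e^{-\lambda w}$ is interpolated at $w_1,\dots,w_{n-1}$ by a combination of the $e^{-\theta_iw}$, $i<n$. It therefore vanishes at the $n-1$ points $\lambda=\theta_1,\dots,\theta_{n-1}$. Applying (Z) in the variable $\lambda$ gives three facts.

- $m_2^0$ has no other zero.
- $\beta^0_{21}\ne0$, since otherwise $m_2^0$ would have at most $n-2$ zeros.
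- A nontrivial combination of $m_1^0$ and $m_2^0$ has at most $n$ zeros, hence no double zero with $s\ge0$. So $W^0=m_1^0(m_2^0)'-(m_1^0)'m_2^0$ does not vanish for $s\ge0$.

Both $m_2^0$ and $W^0$ tend to $\beta^0_{21}$ as $s\to\infty$. Put $W=m_1m_2'-m_1'm_2$. By (9), $W=W^0+O(\varepsilon)$. Therefore, for $s\ge0$,

$$c\le|m_2|\le C,\qquad |W|\ge c,\qquad |m_1|\le C(1+s).$$

Together with (7), the bound on $m_2$ proves (d). Moreover,

$$I_1I_2'-I_1'I_2=e^{-sT}\int_0^se^{-tT}m_2(s)m_2(t)\Big(\int_t^s\frac{W}{m_2^2}\Big)dt. \tag{10}$$

For $s>0$ the integrand has one sign, so (10) has modulus at least $ce^{-sT}\min(s,1/T)^2$. Since $|I_j|\le C\min(s,1/T)$, the first term of (8) dominates. This proves (b).

Finally, (8) and (10) show that $T^2\eta^{-2}F(\tau/T)$ converges, uniformly for complex $|\tau|\le1$, to a nonzero multiple of

$$e^{-\tau}\int_0^\tau e^{-t}(\tau-t)\,dt=\tfrac12\tau^2-\tfrac23\tau^3+\cdots.$$

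With (6), this proves (c). ∎

We call a loop *admissible over an interval* $\mathcal I\ni0$ if every $s\in\mathcal I$ can be transported around it, with uniform bounds $X_i\ge c$ and $\|J^{-1}\|\le C$ along the transported curves.

**Lemma 2.3** *Let $n\ge3$, and let $U$ be any interval as in (A1).*

*(a) Some loop, admissible over an interval around $0$, has $h_\gamma(s)=s+cs^2+O(s^3)$ with $c>0$.*

*(b) For every $\nu\in\mathbb N$ and $\delta>0$, some admissible loop has $\nu$ nonzero fixed points at which $0<h_\gamma'<1$, and whose transported curves stay within $\delta$ of $\theta$.*

*Proof:* By implicit differentiation, $f_2$ and

$$\chi=\frac{f_3^2}{|X'(0,\mathbf u)|^2f_2^2}$$

are quotients of real analytic functions on the connected set $(0,\infty)^{n-1}$. By Lemma 2.2, $\det J(\theta,\mathbf u)$ and $f_2$ are not identically zero, and $\chi$ is not constant. Hence $U^{n-1}$ contains a closed ball $\mathcal B$ on which $\det J(\theta,\mathbf u)\ne0$, $f_2\ne0$, and $\chi$ is not constant.

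All loops below lie in $\mathcal B$ and start at its center $\mathbf u^0$. Since $A_j=O(s)$, loops of bounded length are admissible over a common interval around $0$, and transport along them satisfies $|\sigma|\le C|s|$.

Let $\mathfrak g$ be the set of germs $f$ at $0$ for which there are loops $\gamma_t$ of bounded length with

$$h_{\gamma_t}(s)=s+tf(s)+o(t)\qquad(t\downarrow0),$$

uniformly on a complex disc. Concatenating loops, reversing them and rescaling $t$ shows that $\mathfrak g$ is a real vector space. Taking the commutator of two families, each at parameter $\sqrt t$, shows that $\mathfrak g$ is closed under $[f,\bar f]=f\bar f'-f'\bar f$.

Now go straight from $\mathbf u^0$ to an interior point $\mathbf u$, around a square of area $t$, and back. If $\tau$ is the transport along the segment, this shows that $F(\tau(s),\mathbf u)/\tau'(s)$ belongs to $\mathfrak g$. Since $A_j=-s\,\partial_j\ln|X'(0,\mathbf u)|+O(s^2)$, we have $\tau'(0)=|X'(0,\mathbf u^0)|/|X'(0,\mathbf u)|$. The terms containing $\tau''(0)$ cancel at order three, and

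$$\frac{F(\tau(s),\mathbf u)}{\tau'(s)}=\tau'(0)f_2\,s^2+\tau'(0)^2f_3\,s^3+O(s^4).$$

The squared ratio of the cubic to the quadratic coefficient is $|X'(0,\mathbf u^0)|^2\chi(\mathbf u)$, which is not constant. So $\mathfrak g$ contains germs $\varphi_j=s^j+O(s^{j+1})$ for $j=2$ and $j=3$. The first gives (a). Since $[\varphi_2,\varphi_j]=(j-2)s^{j+1}+\cdots$, such germs exist for every $j\ge2$.

Write $\sigma^2\prod_{i=1}^{2\nu}(\sigma-i)=\sum_j\pi_j\sigma^j$, and put $f=\sum_j\pi_j\rho^{-j}\varphi_j$. As $\rho\downarrow0$, $f(\rho\sigma)$ converges locally uniformly to this polynomial. For small $\rho$, therefore, $f$ has $\nu$ simple zeros of negative slope in $(0,(2\nu+1)\rho)$.

The loops realizing $f$ are concatenations of a fixed number of loops from fixed families. Their length bound and their disc are thus independent of $\rho$. Taking $\rho$ small, and then $t$ small, proves (b). ∎

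To a loop $\gamma$ and an integer $N$ we associate a periodic switching sequence $u^{\gamma,N}$. One period consists of $N$ *sweeps*. Sweep $l=0,\dots,N-1$ applies the $n-1$ components of $\gamma(l/N)$ in turn, for one time unit each. If $\gamma$ is not constant, this input is rich for large $N$.

Let the columns of $B(s,\mathbf u)$ be obtained from the vectors $K(X,u_j)$ by the Gram–Schmidt process. They form an orthonormal basis of $X'^\perp$. Near the curve we use the coordinates

$$x=X(s,\mathbf u)+B(s,\mathbf u)z.$$

For real points, $|x_n-\theta_n-s|\le|z|$. Let $(s_l,z_l)$ be the coordinates, relative to $\gamma(l/N)$, of the state after $l$ sweeps. Write $(s_0,z_0)=(s,z)$ and $\langle s\rangle=\min(1,|s|)$.

**Lemma 2.4** *Let $\gamma$ be admissible over $\mathcal I$, which may be unbounded. There are $r,C>0$ and $q<1$ such that the following holds for all large $N$. The period map $(s,z)\mapsto(s_N,z_N)$ is holomorphic for complex $s$ within $r$ of $\mathcal I$ and $|z|<r$. With $\varrho=\langle s\rangle+|z|$ and $\sigma$ as in (4),*

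$$|s_l-\sigma(l/N)|\le C\Big(|z|^2+\frac\varrho N\Big),\qquad |z_l|\le q^l|z|+\frac{C\varrho}N\qquad(0\le l\le N). \tag{11}$$

*During sweep $l$, both $|\tilde y|$ and the distance from $x$ to $X(s_l,\gamma(l/N))$ are at most $C|z_l|$.*

*Proof:* By (P3), admissibility and the implicit function theorem, the coordinates and the sweep maps are holomorphic on neighborhoods of fixed radius of the transported curves, with uniformly bounded derivatives.

A sweep with levels $\mathbf u$ leaves each point $X(s,\mathbf u)$ at rest. This gives the last assertion. The derivative of the sweep at such a point is the product of the matrices $\exp(-K_jK_j^T)$, where $K_j=K(X,u_j)$. It fixes $X'$ and preserves $X'^\perp$. On $X'^\perp$ it has norm less than one, as in Lemma 2.1. This bound is uniform, because the $K_j$ are bounded and uniformly independent.

Follow the sweep by the change to coordinates relative to $\mathbf u+\Delta$, and call the result $(s^+,z^+)$. Differentiating $X(s,\mathbf u)=X(s^+,\mathbf u+\Delta)+Bz^+$ shows that $\partial s^+/\partial\Delta_j=A_j$ at $z=0$, $\Delta=0$. Also, $(0,0)$ is fixed for every $\Delta$. For small $z$ and $\Delta$, Taylor's formula therefore gives

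$$s^+=s+A\cdot\Delta+O\big(|z|^2+|z||\Delta|+\langle s\rangle|\Delta|^2\big),\qquad |z^+|\le q|z|+C\langle s\rangle|\Delta|. \tag{12}$$

This also holds on a small complex neighborhood, since the identities persist by analyticity and the contraction by continuity.

In our case $|\Delta|\le C/N$. As $A=O(\langle s\rangle)$, we have $\langle\sigma\rangle\le C\langle s\rangle$, and the values $\sigma(l/N)$ obey the first recursion in (12) with error $O(\varrho/N^2)$.

Fix a small $r_1>0$. As long as $|s_l-\sigma(l/N)|\le r_1\varrho$, the second part of (12) gives the second part of (11). The errors in the first recursion then sum to $O(|z|^2+\varrho/N)$, and the discrete Gronwall inequality gives the first part of (11). For small $r$ and large $N$ this bound is at most $r_1\varrho$, so the induction continues up to $l=N$. ∎

We first settle the two-node case for all inputs. Following [1], let $E=\{x_1=x_2\}$, $H=\{x_1<x_2\}$, and $S_D=H\cap\bigcup_{w\in U}M(w)$. The division of the proof according to $S_D$, and the monotonicity used in Step 2, come from [1].

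**Theorem 2.1** *Let $n=2$, and assume (A1)–(A2).*

*(i) All solutions of (2) are bounded. There are $C,\delta>0$, independent of the input, such that $|x(0)-\theta|\le\delta$ implies $|x(t)-\theta|\le C|x(0)-\theta|$ for all $t\ge0$.*

*(ii) All solutions starting outside $E$ converge to $L$ if and only if*

$$\int_0^\infty\!\!\int_0^1\big(u(t+\tau)-u(t)\big)^2\,d\tau\,dt=\infty. \tag{13}$$

*In particular, they do so for every nonconstant periodic switching sequence.*

*Proof:* The set $E$ is invariant. Solutions in it are bounded, since there $\tilde y>0$ when $x_1>\theta_2$ and $\tilde y<0$ when $x_1<\theta_1$. By symmetry we may now work in $H$.

For $w>0$, the set $M(w)\cap\bar H$ is the curve $X(s,w)$, $s\ge s_E(w)$, whose endpoint lies on $E$. By (P1), $x_1+x_2>0$ on this curve, and $x_1$ is bounded on it, uniformly for $w\in U$. By (P2),

$$X'\cdot K(X,u)=k(x_1,u)\Big[\frac{k(x_2,u)}{k(x_1,u)}-\frac{k(x_2,w)}{k(x_1,w)}\Big]=(w-u)\,\psi(s,w,u),$$

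where $\psi$ is continuous, and positive off $E$. Integration in $s$ gives

$$\tilde y(X(s,w),u)=s\,(w-u)\,\bar\psi(s,w,u),\qquad\bar\psi>0. \tag{14}$$

So for $x\in\bar H\setminus\{\theta\}$, the function $\tilde y(x,\cdot)$ has at most one positive zero, and that zero is simple.

*Step 1: Solutions in $S_D\setminus\{\theta\}$.* Use $(s,w)$ as coordinates. Differentiating $\tilde y(x,w)=0$ and using (14) gives

$$\dot w=\alpha\,(u-w), \tag{15}$$

where $\alpha(s,w,u)$ is continuous and positive. Hence $w$ stays in $U$, and $S_D$ is invariant.

By (3), $A_1$ is bounded on $S_D$. The curves $s=0$ and $s=s_E(w)$ solve (4), the latter because $X'\perp E$ there. We may thus define $V(s,w)$ as the transport of $s$ from $w$ to $u_-$. It satisfies $V'>0$ and $V(0,w)=0$. Along (2),

$$\dot V=V'\,\frac{X'\cdot\dot x}{|X'|^2}=-\beta\,(u-w)^2V,\qquad \beta=\frac{V'\psi\bar\psi}{|X'|^2}\cdot\frac sV>0. \tag{16}$$

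The solution therefore stays in a compact subset of $H$, on which $\alpha$ and $\beta$ lie between positive constants. Near $\theta$, $|V|$ is comparable to $|x-\theta|$. By (16), the solution fails to converge to $\theta$ exactly when $u-w\in L^2$.

*Step 2: Solutions outside $S_D$.* Here $\tilde y(x,\cdot)$ has one sign on $U$. For each $v\in U$,

$$\frac d{dt}\tilde y(x,v)=-\tilde y(x,u)\,K(x,v)\cdot K(x,u),$$

so $|\tilde y(x,v)|$ decreases. By (P2), $\tilde y(\cdot,u_-)$ and $\tilde y(\cdot,u_+)$ are local coordinates at $\theta$. With Step 1, this gives the estimate in (i).

Suppose the solution never enters $S_D$. If $\tilde y>0$, then $x_1$ decreases, and it is bounded below because $g(x_1,u_-)>g(\theta_1,u_-)+g(\theta_2,u_-)-1$. If $\tilde y<0$, then $x_1$ increases and stays below $\theta_2$. In both cases $\int|\tilde y|\,dt<\infty$, so $x$ has a limit $x^*$. This completes (i).

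If $x^*\ne\theta$, then by (14) there is $w^*\in U$ with

$$|\tilde y(x(t),v)|\ge|\tilde y(x^*,v)|\ge c|v-w^*|\qquad(v\in U).$$

The bounded function $u-w^*$ is then integrable, hence in $L^2$.

*Step 3: The excitation condition.* The integral in (13) is finite exactly when there is an absolutely continuous $\bar u$ with $u-\bar u\in L^2$ and $\dot{\bar u}\in L^2$. Sufficiency follows from the Cauchy–Schwarz inequality. For necessity, average $u(t+\tau)$ against a smooth probability density supported in $0<\tau<1$.

If some solution in $H$ fails to converge to $\theta$, Steps 1 and 2 supply such a $\bar u$, namely $w$ or $w^*$. Conversely, suppose $\bar u$ exists. For any solution in $S_D\setminus\{\theta\}$, (15) gives

$$\frac d{dt}(w-\bar u)=-\alpha(w-\bar u)+\alpha(u-\bar u)-\dot{\bar u}.$$

Since $c\le\alpha\le C$, we get $w-\bar u\in L^2$. Then $u-w\in L^2$, and the solution does not converge to $L$. ∎

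The definition of switching in [1] puts no lower bound on dwell times. Condition (13) is the exact requirement that has to be understood there.

We come to the main result.

**Theorem 2.2** *Let $n\ge3$, and let $\theta$ be any vector satisfying (A2).*

*(i) For every $U$ as in (A1), every $\nu\in\mathbb N$ and every $\delta>0$, there is a rich periodic switching sequence in $U$ under which (2) has at least $\nu$ exponentially stable, nonconstant periodic solutions within distance $\delta$ of $\theta$.*

*(ii) Let $\Omega>0$ and $U=[T,T+\Omega]$, with $T$ sufficiently large in terms of $\theta$ and $\Omega$. For every $\delta>0$ there is a rich periodic switching sequence in $U$ under which*

$$x_n(t)=T^{-1}\ln t+O(1)\qquad(t\to\infty)$$

*for a nonempty open set of initial estimates within distance $\delta$ of $\theta$.*

*(iii) For every $U$ as in (A1), there is a piecewise constant input in $U$ under which $\theta$ is Lyapunov unstable. Moreover, there is $r_0>0$ such that, for small $\delta$, the infimum of the times in which an input in $U$ can carry some estimate from distance at most $\delta$ to distance $r_0$ from $\theta$ lies between $c\delta^{-2}$ and $C\delta^{-2}$.*

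*Proof:* The argument has five steps.

Step 1: Attracting points of a return map give stable periodic solutions.

Step 2: At high levels, a square has $h_\gamma(s)>s$ for all $s>0$.

Step 3: For large $s$, the switching sequence increases $x_n$, uniformly in $N$.

Step 4: One value of $N$ drives the estimate to infinity.

Step 5: Ever slower passes around a loop make $\theta$ unstable.

*Proof of Step 1:* Shrink $\delta$ so that $\theta$ is the only point of $L$ within distance $\delta$ of $\theta$. Take the loop of Lemma 2.3(b), with $\delta/2$ in place of $\delta$, and let $s_*$ be one of its $\nu$ fixed points. On the complex domain $\{|s-s_*|<\rho,\ |z|<\rho\}$, (11) gives

$$|s_N-s_*|\le h_\gamma'(s_*)\rho+C\rho^2+C/N,\qquad |z_N|\le q^N\rho+C/N.$$

For small $\rho$, and then large $N$, the period map sends this domain into a compact subset. By (EH) it has an exponentially stable fixed point there. The fixed point is real, because real points have real iterates.

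For small $\rho$ the $\nu$ domains are disjoint and exclude $\theta$. By Lemma 2.4, the resulting periodic solutions stay within $\delta/2+O(\rho+1/N)$ of $\theta$. By Lemma 2.1, none is constant. This proves (i).

*Proof of Step 2:* Put $\omega=\Omega/(2n)$, and consider the square

$$u_1\in[T,T+\omega],\qquad u_2\in[T+2\omega,T+3\omega],\qquad u_j=T+2(j-1)\omega\quad(j\ge3).$$

For large $T$, Lemma 2.2 applies at every point of the square, with $u_1$ in the role of $T$. From now on $T$ is fixed, and constants may depend on it. The $A_j$ are bounded for $s\ge0$ and vanish at $s=0$. So transport exists along all paths in the square, and its boundary is admissible over $[0,\infty)$. The curvature has one sign for $s>0$.

Relabel the points of each curve by transport from one corner, first in the $u_1$ direction and then in the $u_2$ direction. In the new label $\hat s$, which increases with $s$, we have $D_2=\partial_2$ and $D_1=\partial_1+\hat A\,\partial_{\hat s}$. Here $\hat A=0$ on the first side, and $\partial_2\hat A$ has the sign of $F$. Thus transport is trivial on three sides, while on the fourth $\hat A$ has one strict sign for $\hat s>0$. For one orientation $\gamma$ of the boundary, therefore,

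$$h_\gamma(s)>s\qquad\text{for all }s>0. \tag{17}$$

This is unaffected by a change of base point. We start $\gamma$ at a corner with $u_1=T+\omega$, traverse it at constant speed, and take $N$ divisible by $4$.

*Proof of Step 3:* Start a period at a real point $(s,z)$ with $s\ge1$ and $|z|<r$. Put $\lambda=x_n(0)$ and $\Theta=|z|+1/N+1/\lambda$. By Lemma 2.4, during sweep $l$,

$$|\tilde y|\le C(q^l|z|+1/N).$$

Hence the path of $x$ over the period has bounded length, and $x_n(t)=\lambda+O(e^{-\lambda T})$. The change of $x_n$ over the period is

$$\Delta x_n=-\int\tilde y\,k(x_n,u)\,dt,$$

and $k(x_n,u)\le Ce^{-\lambda(u-T)}k(\lambda,T)$.

The levels in $(T,T+\omega)$ have the form $T+4\omega l/N$, and each occurs twice. So the contribution of all levels other than $T$ to $\Delta x_n/k(\lambda,T)$ is at most

$$C\Big(|z|+e^{-\omega\lambda}+\frac1N\sum_{l\ge1}e^{-4\omega\lambda l/N}\Big)=O(\Theta).$$

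The level $T$ contributes $-\int_{\{u=T\}}\tilde y\,dt+O(\Theta)$. By (3), this integral term equals $\int Q_1\cdot dx$, taken over the consecutive sweeps on the side $u_1=T$.

Parametrize $\gamma$ by time over the period. By Lemma 2.4 and the bound on $x_n(t)-\lambda$, we have $x=X(s,\gamma)+O(\Theta)$, with $s$ held at its initial value. Since the path of $x$ has bounded length, we may evaluate $Q_1$ at $(X(s,\gamma),\gamma)$ at a cost $O(\Theta)$. Integration by parts then replaces $dx$ by $dX(s,\gamma)$ at the same cost. Consequently

$$\frac{\Delta x_n}{k(\lambda,T)}=\mu(s)+O(\Theta),\qquad \mu(s)=\int_{\text{side}}Q_1\cdot\partial_2X\,du_2. \tag{18}$$

By Lemma 2.2(a) and (d), $c\le|\mu(s)|\le C$. To find the sign, set $z=0$ and let $N\to\infty$. Then $\Delta x_n\to h_\gamma(s)-s$, which is positive by (17). So $\mu(s)\ge c$ for large $s$. It follows that there are $S\ge2$, $r_1>0$ and $N_1$ such that

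$$ce^{-Tx_n}\le\Delta x_n\le Ce^{-Tx_n}\qquad\text{whenever }s\ge S,\ |z|<r_1,\ N\ge N_1. \tag{19}$$

*Proof of Step 4:* Choose $s_*\in(0,1)$ with $|X(s_*,\gamma(0))-\theta|<\delta$. On $[s_*,S]$, the function $h_\gamma(s)-s$ has a positive minimum. Take $\rho<\min(r_1,1/2)$ small, and then $N$ large. Consider one period starting in the open set

$$\mathcal K=\{s>s_*,\ |z|<\rho\}.$$

By (11), $|z_N|<\rho$. If $s\le S$, (11) also shows that $s$ and $x_n$ increase by at least a fixed amount. If $s\ge S$, then (19) holds, and $s_N\ge S-2\rho>s_*$.

So the period map preserves $\mathcal K$. The gain in $x_n$ is bounded below by a positive constant on bounded sets, and hence $x_n\to\infty$. By (19), $e^{Tx_n}$ eventually grows in each period by an amount between two positive constants. Within a period, $x_n$ changes by $O(1)$. Therefore $x_n(t)=T^{-1}\ln t+O(1)$. As $\mathcal K$ meets the open $\delta$-ball about $\theta$, (ii) follows.

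*Proof of Step 5:* Take the loop of Lemma 2.3(a). Choose $c_0>0$ and $R\in(0,1]$ so that it is admissible over $[0,R]$, with $h_\gamma(s)\ge s+3c_0s^2$ there. For a small $\vartheta\in(0,1/2]$, (11) gives

$$s_N\ge s+2c_0s^2-Cs/N,\qquad |z_N|\le Cs/N \tag{20}$$

on the cone $\{0<s\le R,\ |z|\le\vartheta s\}$. For $N\ge N_2$, with $N_2$ large, this implies $s_N\ge s/2$ and $|z_N|\le\vartheta s_N$. The state thus returns to the cone after each pass until $s>R$. At that moment $|x-\theta|\ge s-|z|>R/2$. Put $r_0=R/2$.

Use $N=2^pN_2$ in the $p$th pass. If a solution remained in the cone forever, its value of $s$ would be bounded below by $s_0\prod_p(1-C2^{-p}/N_2)>0$. By (20), its increments would eventually exceed a positive constant, a contradiction. Under this single input, then, every solution starting in the cone reaches distance $r_0$. Since $\theta$ is the vertex of the cone, it is unstable.

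For the upper bound on the time, start at $z=0$ and $s=c\delta$, and use a fixed $N$ equal to a large multiple of $1/\delta$. Then (20) gives $s_N\ge s+c_0s^2$ in every period, so $1/s$ falls by at least $c_0/(1+c_0)$. Escape takes $O(1/\delta)$ periods, each of length $O(1/\delta)$.

For the lower bound, Taylor's formula gives $K\cdot(x-\theta)=\tilde y+O(|x-\theta|^2)$. For every input, therefore,

$$\frac d{dt}|x-\theta|^2\le-2\tilde y^2+C|\tilde y||x-\theta|^2\le C|x-\theta|^4.$$

Thus $|x-\theta|^{-2}$ decreases at a bounded rate. This proves (iii). ∎

The two theorems explain why the network of [1] is special. With two nodes, the curve of exact fits depends on a single level, so no loop encloses any area. Transport is then independent of the path, and it supplies the Lyapunov function (16). With a linear parametrization of any dimension, the curves are straight lines through $\theta$, and transport preserves the distance to $\theta$. The effect found here needs both the nonlinearity and a third node. Once both are present, Theorem 2.2(iii) excludes every continuous positive definite function that is nonincreasing for all inputs, even locally. A smaller adaptation gain does not help, since it only replaces $\exp(-KK^T)$ by a positive power of that matrix and changes the constants.

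Two matters are left open. Our switching sequences use many levels, and we have not decided whether $n$ levels that determine the weights can produce the same failures. Also, instability and limit cycles are proved for every input range, but drift to infinity only for sufficiently high ranges.

## References

[1] A. Kojić and A. M. Annaswamy. Global parameter identification in systems with a sigmoidal activation function. Adaptive Control Laboratory, Massachusetts Institute of Technology.

[2] K. S. Narendra and A. M. Annaswamy. *Stable Adaptive Systems*. Prentice-Hall, 1989.

[3] C. Cao, A. M. Annaswamy, and A. Kojić. Parameter convergence in nonlinearly parameterized systems. *IEEE Transactions on Automatic Control*, 48:397–412, 2003.

[4] I. Y. Tyukin, D. V. Prokhorov, and C. van Leeuwen. Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. *IEEE Transactions on Automatic Control*, 52(9), 2007.

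[5] N. M. Boffi and J.-J. E. Slotine. Implicit regularization and momentum algorithms in nonlinear adaptive control and prediction. arXiv:1912.13154.

[6] I. Shumailov et al. Manipulating SGD with data ordering attacks. arXiv:2104.09667, 2021.

[7] A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.

[8] C. A. Klein and C.-H. Huang. Review of pseudoinverse control for use with kinematically redundant manipulators. *IEEE Transactions on Systems, Man, and Cybernetics*, 13:245–250, 1983.

[9] T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Transactions on Automatic Control*, 33:1004–1009, 1988.

[10] W. Ambrose and I. M. Singer. A theorem on holonomy. *Transactions of the American Mathematical Society*, 75:428–443, 1953.

[11] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

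[12] C. J. Earle and R. S. Hamilton. A fixed point theorem for holomorphic mappings. *Proceedings of Symposia in Pure Mathematics*, 16:61–65, 1970.
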